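# Formation-Time Limits of Constraint-Driven Platooning: The Value of Knowing Who Is Behind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-driven platooning forbids the aerodynamic drag on any vehicle from increasing. We study how quickly a platoon can form under this rule. We assume identical vehicles, a wake that fades monotonically, a leader at the minimum speed, and no active deadlines. Let $N$ followers start $\epsilon$ above the minimum speed and $\sigma$ beyond the minimum gap. The control law of Beaver and Malikopoulos then takes time about $N\sigma/\epsilon$. Among laws that use only information from ahead and remain feasible for every $N$, we prove that none is faster by a fixed factor for all large $N$. For small $\epsilon$, none saves more than a fraction $O(\epsilon^{1/3})$ at any $N$. If the vehicles know $N$, an explicit acceleration wave from the tail attains the optimal order $\Theta(N+\log(1/\epsilon))$ for fixed $\sigma$ and small $\epsilon$. For fixed $\epsilon$ and gaps in the near wake, we determine the minimum time over all controllers up to $O(\sqrt{N\log N})$.

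## I. Introduction

Constraint-driven control encodes the task of a multi-agent system as constraints and lets each agent take the cheapest action that satisfies them [1]. Beaver and Malikopoulos [2] applied this idea to connected and automated vehicles (CAVs) on a highway. Their central constraint is a gradient-flow condition: the drag on each vehicle may never increase. They proved that platoons emerge when the initial speeds increase toward the rear. Their controller never accelerates, although the constraint permits a vehicle to speed up as it enters a wake. This raises the question of whether a better controller could form the platoon sooner.

Several lines of work are related. The gradient-flow condition was carried over to V formations in [3]. Feasible formation times were derived in [4] for one CAV that slows down ahead of human drivers, and the fuel trade-off of catching up with a platoon was studied in [5]. Neither [4] nor [5] requires the drag to be monotone. Limits caused by local information are well known for disturbance propagation [6], [7] and coherence [8], but these results concern keeping a formation. To our knowledge, the optimal formation time under the constraint of [2] has not been determined for any information structure.

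In this article, we show that the answer depends on what a vehicle knows about the traffic behind it. For the model in Section II, we obtain three results.

1. The law of [2] has the best asymptotic formation rate among look-ahead laws that are feasible for every string length (Theorem 1). On uniform strings near the minimum speed, it is nearly optimal among these laws at each length (Theorem 2).
2. With information from behind, a wave launched from the tail beats this limit while satisfying the same constraints (Theorem 3). On uniform strings, the gain is unbounded as the initial speed approaches the minimum.
3. On long uniform strings in the near wake, no controller, even a centralized one, improves the leading term of the wave's formation time (Theorem 4 and Corollary 1). For larger gaps, we bound the optimal rate from both sides but do not determine it.

Two known ideas guide our analysis. At equality, the drag constraint is a follow-the-leader model of the type in [9] with the sign of the sensitivity reversed. Our lower bounds adapt the test-function argument for Hamilton–Jacobi equations [10] to this discrete system. Backward solutions of such equations are used to characterize reachable sets in [11].

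Section II states the model. Section III contains the bounds and the construction. Section IV evaluates them for a truck wake, and Section V concludes.

## II. Problem Formulation

We use the single-lane model of [2]. CAV $0$ leads, and CAV $i\in\{1,\dots,N\}$ follows CAV $i-1$. Positions and speeds obey $\dot p_i=v_i$ and $\dot v_i=a_i$, where $a_i$ is measurable. Let $\delta$ be the minimum gap, $b=-a_{\min}>0$ the braking limit, $a_{\max}>0$ the acceleration limit, and $W=v_{\max}-v_{\min}$.

**Definition 1.** The *excess speed*, *excess gap*, *remaining distance*, and *braking margin* of CAV $i$ are
$$
w_i=v_i-v_{\min},\qquad s_i=p_{i-1}-p_i-\delta,\qquad y_i=\sum_{j=1}^{i}s_j,\qquad z_i=y_i-\frac{w_i^2}{2b}.
$$
We set $y_0=0$ and write $Y_i=y_i(0)$.

Let $F(w,s)$ be the drag on a follower, and let $k=F_s/F_w$. In these coordinates, the state, control, safety, and gradient-flow constraints of [2] read
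$$0\le w_i\le W,\qquad -b\le a_i\le a_{\max},\tag{1}$$
$$s_i\ge 0,\qquad z_i\ge z_{i-1},\tag{2}$$
$$a_i\le k(w_i,s_i)\,(w_i-w_{i-1}).\tag{3}$$
Constraint (2) is the stopping-distance constraint $s_i\ge\max\{0,(w_i^2-w_{i-1}^2)/(2b)\}$. Constraint (3) says that $F(w_i,s_i)$ is nonincreasing in time.

**Assumption 1.** The followers share a drag function $F\in C^2([0,\infty)^2)$ with $F_w>0$ and $F_s>0$. The ratio $k(w,s)$ is nondecreasing in $w$ and nonincreasing in $s$. For each $w$, $s\,k(w,s)\to0$ as $s\to\infty$.

The signs of the derivatives are those of [2]. The conditions on $k$ are additional. They hold for $F=v^2g(s)$ whenever $g\in C^2$ is positive, bounded, and log-concave with $g'>0$, because $k=v(\log g)'/2$ is then nonincreasing and integrable in $s$. We write $K=k(W,0)$, so $k\le K$ at all allowed states.

**Assumption 2.** The leader travels at $v_{\min}$. No CAV enters or exits during the maneuver, deadlines are inactive, and accelerations are tracked exactly.

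The speed $v_{\min}$ is the leader's minimum-drag state in [2]. Assumption 2 gives $w_0=z_0=0$ and
$$\dot y_i=-w_i,\qquad \dot z_i=-w_i\,(1+a_i/b).\tag{4}$$

**Definition 2.** A motion is *admissible* if every follower satisfies (1)–(3) for almost all $t\ge0$. Its *formation time* $T_N$ is the first time at which $y_N=0$, or $\infty$ if there is none. For a given initial state, $T_N^*$ is the infimum of $T_N$ over all admissible motions.

By (2) and (4), $T_i\le T_{i+1}$, and $y_i$ remains zero after $T_i$. In [2], a CAV whose constraints conflict splits off to lead another platoon. We study the formation of one platoon without such splits.

**Definition 3.** A *string* is a finite or infinite sequence of initial states that satisfies the speed limits and (2). It is *ordered* if $0<w_1(0)\le w_2(0)\le\cdots$. It is *uniform* if $w_i(0)=\epsilon$ and $s_i(0)=\sigma$ for all $i\ge1$, where $0<\epsilon<W$ and $\epsilon^2\le2b\sigma$. For a uniform string, we write $\kappa=k(\epsilon,\sigma)$.

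**Definition 4.** A law is *look-ahead* if the motion of each CAV $i$ is determined by the initial states of CAVs $0,\dots,i$. It is admissible on an infinite string if the motion of the first $N$ followers is admissible for every $N$.

A look-ahead law may differ between vehicles, use unlimited memory, and receive the states and plans of all vehicles ahead. It cannot depend on how many vehicles follow. The infinite string only expresses that the law must work for every finite length.

The *baseline law* of [2, Problem 1] selects the feasible acceleration closest to zero. It is a look-ahead law, and we denote its formation time by $T_N^{\rm b}$.

Assumptions 1 and 2 hold throughout. Units are fixed. Constants may depend on $F$, on the limits in (1), and on $\sigma$. They depend on $\epsilon$ only where $\epsilon$ is said to be fixed.

## III. Formation Time with Gradient Flow

We begin with the time taken by the baseline law.

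**Lemma 1.** On an ordered string,
$$T_N^{\rm b}\le\max_{1\le i\le N}\frac{Y_i}{w_i(0)}+\frac Wb .$$
On a uniform string, $T_N^{\rm b}=N\sigma/\epsilon+\epsilon/(2b)$.

*Proof.* Suppose inductively that $w_{i-1}$ is nonincreasing. CAV $i$ cruises, with $w_i\ge w_{i-1}$, until $z_i=z_{i-1}$. While this equality holds, $w_i^2-w_{i-1}^2=2bs_i\ge0$. By (4), cruising would then give $\dot z_i\le\dot z_{i-1}$, so the law brakes just enough to preserve the equality. Thus $w_i$ is nonincreasing, (3) holds, and
$$z_i(t)=\max\{z_i(0)-w_i(0)t,\ z_{i-1}(t)\}.$$
Hence $z_N=0$ from time $\max_{1\le i\le N}z_i(0)/w_i(0)$ onward. By (4), CAV $N$ then brakes at rate $b$ until $w_N=y_N=0$. Both claims follow. ∎

Our lower bounds use two tools. The first converts a bound on drag into bounds on speed.

**Lemma 2.** Let $w,\bar w\in[0,W]$, $s,\bar s\ge0$, and $F(w,s)\le F(\bar w,\bar s)$.

(a) There is a point $\zeta$ on the segment from $(w,s)$ to $(\bar w,\bar s)$ such that $w-\bar w\le k(\zeta)(\bar s-s)$.

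(b) If $s\ge\bar s$, then $w+k(w,s)(s-\bar s)\le\bar w$.

(c) If $s\ge\bar s$, then $w\le\bar w-k(0,2\bar s)\min\{s-\bar s,\bar s\}$.

*Proof.* For (a), apply the mean value theorem and divide by $F_w(\zeta)$.

For (b), consider the path $x\mapsto(w+k(w,s)x,\ s-x)$ for $0\le x\le s-\bar s$. Along it, $k\ge k(w,s)$, so $dF/dx=F_w\,(k(w,s)-k)\le0$. The endpoint therefore has gap $\bar s$ and drag at most $F(\bar w,\bar s)$, so its speed is at most $\bar w$.

For (c), replace $s$ by $\min\{s,2\bar s\}$, which does not increase $F$, and apply (a). ∎

The second tool is a standard minimum principle.

**Lemma 3.** Let $G_i:[t_0,t_1]\to(-\infty,\infty]$ be finitely many functions, and let $\mu=\min_iG_i$. Suppose that $B\in\mathbb R$ and $E\ge0$ satisfy the following conditions:

- each $\min\{G_i,B\}$ is Lipschitz;
- $\dot G_i\le E$ at almost every time at which $G_i=\mu<B$;
- $\mu(t_0)+E(t_1-t_0)<B$.

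Then $\mu(t_1)\le\mu(t_0)+E(t_1-t_0)$.

*Proof.* The function $m=\min\{\mu,B\}$ is Lipschitz. At almost every time, $m$ and all the truncated functions are differentiable. If $m=B$ at such a time, then $m$ is at a maximum and $\dot m=0$. Otherwise, $G_i-m$ has a local minimum for a minimizing index $i$, so $\dot m=\dot G_i\le E$. Integration gives $m(t_1)\le\mu(t_0)+E(t_1-t_0)<B$, and hence $m(t_1)=\mu(t_1)$. ∎

To analyze look-ahead laws, we measure each CAV's lead over a schedule of constant excess speed $\epsilon$. Let $\xi_i(t)=Y_i-y_i(t)-\epsilon t$. Then $\xi_i(0)=0$ and
$$\dot\xi_i=w_i-\epsilon,\qquad \xi_i\ge-\epsilon t,\qquad \xi_{i-1}-\xi_i=s_i-s_i(0).\tag{5}$$

**Theorem 1 (Look-Ahead Limit).** Let a look-ahead law be admissible on an infinite string with $w_i(0)\le\epsilon$ for all $i$, where $\epsilon>0$. Then
$$\limsup_{N\to\infty}\Big(T_N-\frac{Y_{N-1}}{\epsilon}\Big)\ge0.\tag{6}$$
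In particular, if the string is ordered, its gaps are bounded, and $Y_N\to\infty$, then $\limsup_{N\to\infty}T_N/T_N^{\rm b}\ge1$.

*Proof.* The drag on CAV $i\ge1$ never exceeds its initial value. Lemma 2(a) and (5) therefore give
$$\dot\xi_i\le K\max\{0,\ \xi_i-\xi_{i-1}\}.\tag{7}$$
Suppose (6) fails. Then there are $\gamma>0$ and $n\ge1$ such that
$$\epsilon T_N\le Y_{N-1}-2\gamma\qquad\text{for all }N\ge n.\tag{8}$$
Choose $q>0$ with $KqT_n\le\gamma$. Choose an integer $M>n$ with $q(M-n)\ge\epsilon T_n+2\gamma$. We claim that, for each $j=n,\dots,M$,
$$\xi_i(T_j)\le\gamma\quad\text{for some } i \text{ with } j<i\le M.\tag{9}$$
This is impossible for $j=M$, so the claim proves (6).

For $j=n$, consider $G_i=\xi_i+q(M-i)$ for $0\le i\le M$ on $[0,T_n]$. By (5), $G_i\ge2\gamma$ whenever $i\le n$. A minimizer below $2\gamma$ thus has $i>n$, and $G_{i-1}\ge G_i$ gives $\xi_i-\xi_{i-1}\le q$. By (7), Lemma 3 applies with $\mu(0)=0$, $B=2\gamma$, and $E=Kq$. It yields (9) for $j=n$.

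Now assume (9) for some $j<M$. On $[T_j,T_{j+1}]$, (8) gives $\xi_j=Y_j-\epsilon t\ge2\gamma$. By (7), Lemma 3 applies to $\xi_j,\dots,\xi_M$ with $B=2\gamma$ and $E=0$. Their minimum at $T_{j+1}$ is therefore at most $\gamma$. At that time, both $\xi_j$ and $\xi_{j+1}=Y_{j+1}-\epsilon T_{j+1}$ are at least $2\gamma$. This proves (9) for $j+1$.

For the last statement, take $\epsilon=\lim_iw_i(0)$. Lemma 1 gives $T_N^{\rm b}\le(1+o(1))Y_N/\epsilon$, and $Y_{N-1}/Y_N\to1$. ∎

Theorem 1 leaves room for a law that is fast at selected lengths. Near the minimum speed, even this is impossible.

**Theorem 2.** For each $\sigma>0$, there are $C,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, every look-ahead law that is admissible on the infinite uniform string satisfies
$$T_N\ge\big(1-C\epsilon^{1/3}\big)\frac{N\sigma}{\epsilon}\qquad\text{for every }N\ge1.$$

*Proof.* We first find a CAV not far behind CAV $N$ that has almost no lead over its schedule. We then show that CAV $N$ cannot pull away from it.

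Assume $T_N<\infty$, and set
$$T=\max\Big\{T_N,\frac{\sigma}{2\epsilon}\Big\},\qquad \alpha=\epsilon^{1/3},\qquad q=\frac{\alpha}{T}\le\frac{2\alpha^4}{\sigma},\qquad M=\lceil N+\kappa T+2\alpha T\rceil .$$
For $0\le i\le M$ and $0\le t\le T$, define
$$x_i=i-M+\kappa t,\qquad G_i=\xi_i+\tfrac q2x_i^2,\qquad B=\epsilon T.$$
Then $\mu(0)=0$. If $G_i<B$, then (5) implies $|x_i|<2\alpha T$, and hence $i>N$.

Let $i$ be a minimizer with $G_i<B$, and put $\nu=q(x_i-\frac12)=O(\alpha^2)$. By (5), the inequality $G_{i-1}\ge G_i$ reads $s_i\ge\sigma+\nu$. For small $\epsilon$, we have $\sigma+\nu>0$ and
$$F(w_i,\sigma+\nu)\le F(w_i,s_i)\le F(\epsilon,\sigma).$$
Lemma 2(a) gives $w_i-\epsilon\le-k(\zeta)\nu$. In particular, $0\le w_i\le\epsilon+K|\nu|$. The point $\zeta$ is thus within $O(\alpha^2)$ of $(\epsilon,\sigma)$, so $k(\zeta)=\kappa+O(\alpha^2)$. Consequently,
$$\dot G_i=w_i-\epsilon+\kappa\nu+\frac{\kappa q}{2}\le\big(\kappa-k(\zeta)\big)\nu+\frac{\kappa q}{2}\le C_1\alpha\epsilon$$
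for a constant $C_1$. Once $C_1\alpha<1$, Lemma 3 yields an index $i$ with
$$\xi_i(T)\le C_1\alpha\epsilon T,\qquad N<i<N+4\alpha T+1.$$

For $\epsilon<\sigma k(0,2\sigma)$, Lemma 2(c) and $w_j\ge0$ give $s_j-\sigma\le\epsilon/k(0,2\sigma)$ for every follower $j$. We sum the last identity in (5) over $N<j\le i$. Since $\alpha T\ge1$ for small $\epsilon$,
$$N\sigma-\epsilon T=\xi_N(T)\le C_1\alpha\epsilon T+\frac{(4\alpha T+1)\epsilon}{k(0,2\sigma)}\le C\alpha\epsilon T.$$
Thus $T\ge N\sigma/((1+C\alpha)\epsilon)$. When $C\alpha<1$, this exceeds $\sigma/(2\epsilon)$, so $T=T_N$. ∎

Next, we show that information from behind removes this limit. The CAVs first brake slightly, so that each is a little faster than its predecessor. Constraint (3) allows these speed differences to grow exponentially. The tail accelerates first, and the acceleration travels forward as a wave.

**Theorem 3 (Tail Wave).** Consider a string of $N$ followers with common excess speed $\epsilon\in(0,W)$ and excess gaps $\sigma_1,\dots,\sigma_N$. Let
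$$0<\eta\le\epsilon,\qquad \lambda_i=k(\epsilon-\eta,\sigma_i),\qquad 0<r<\min_i\lambda_i,\qquad h_i=\frac1{\lambda_i-r}.$$
Suppose that $A$ satisfies
$$\eta\le A\le\min\Big\{W-\epsilon,\frac{a_{\max}}r\Big\},\qquad Ah_i\Big(1+\frac{rW}{b}\Big)+\frac{\eta^2}{2b}\le\sigma_i\quad\text{for all }i.\tag{10}$$
Then there is an admissible motion with
$$T_N\le\frac{Y_N}{\epsilon-\eta+A}+\frac1r\log\frac A\eta+\frac{2W}b.\tag{11}$$

*Proof.* First, we define nominal speeds. Let $t_0=\eta/b$, $H_i=\sum_{j=i+1}^Nh_j$, and $\psi(t)=\min\{A,\eta e^{rt}\}$. For $0\le i\le N$, set
$$\bar w_i(t)=\epsilon-\eta+\psi(t-t_0-H_i),\qquad t\ge t_0.$$
On $[0,t_0]$, interpolate linearly from $\bar w_i(0)=\epsilon$. The function $\bar w_0$ is auxiliary and is not followed by the leader. By construction,
$$0<\bar w_{i-1}\le\bar w_i\le W,\qquad -b\le\dot{\bar w}_i\le rA\le a_{\max}.$$
The function $\psi$ takes values in $(0,A]$ and is $rA$-Lipschitz, so
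$$\bar w_i-\bar w_{i-1}\le rAh_i,\qquad \int_0^\infty(\bar w_i-\bar w_{i-1})\,dt\le\frac{\eta^2}{2b}+Ah_i.\tag{12}$$
A nominal speed increases only on the exponential branch of $\psi$. There, $\dot{\bar w}_i=r\psi$ and $\bar w_i-\bar w_{i-1}=(1-e^{-rh_i})\psi$. Since $1-e^{-rh_i}\ge rh_i/(1+rh_i)=r/\lambda_i$,
$$\dot{\bar w}_i\le\lambda_i(\bar w_i-\bar w_{i-1}).\tag{13}$$

Second, we add the final braking. For $i\ge1$, let
$$\bar z_i(t)=Y_i-\int_0^t\bar w_i-\frac{\bar w_i(t)^2}{2b}.$$
This function is nonincreasing and tends to $-\infty$. We have $\bar z_1(0)\ge0$, and (10) and (12) give $\bar z_i\ge\bar z_{i-1}$ for $i\ge2$. The first zeros $\tau_i$ of the functions $\bar z_i$ therefore satisfy $\tau_1\le\dots\le\tau_N$. Let CAV $i$ follow $\bar w_i$ until $\tau_i$, then brake at rate $b$ until $w_i=0$, and then cruise.

Third, we verify admissibility. Constraint (1) holds by construction. We have $w_i\le\bar w_i$ for $0\le i\le N$, and (4) gives $z_i=\max\{\bar z_i,0\}$ for $i\ge1$. Hence $z_i\ge z_{i-1}$.

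Up to time $\tau_i$, we have $w_i=\bar w_i\ge\bar w_{i-1}\ge w_{i-1}$. After $\tau_i$, both CAVs brake at the same rate until their excess speeds vanish, so $w_i\ge w_{i-1}$ persists. It follows that $s_i\le\sigma_i$ and
$$s_i=z_i-z_{i-1}+\frac{w_i^2-w_{i-1}^2}{2b}\ge0,$$
which proves (2).

If $a_i\le0$, then (3) follows from $w_i\ge w_{i-1}$. If $a_i>0$, then $w_i=\bar w_i\ge\epsilon-\eta$, so $k(w_i,s_i)\ge\lambda_i$. In this case, (3) follows from (13) and $w_{i-1}\le\bar w_{i-1}$.

Finally, $\bar w_N=\epsilon-\eta+A$ from time $t_0+r^{-1}\log(A/\eta)$ onward. The time $\tau_N$ occurs at most $Y_N/(\epsilon-\eta+A)$ later. Both $t_0$ and the final braking time are at most $W/b$, which gives (11). ∎

On a uniform string, the only information from behind that this construction uses is the integer $N$. For small $r$ and $\eta$, the wave passes about $\kappa$ vehicles per unit time. Our next result limits what any other use of that information can achieve.

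**Theorem 4 (Limit for All Controllers).** Fix the parameters $\epsilon,\sigma$ of a uniform string, fix $\ell\in(0,\sigma]$, and let
$$c_\ell=\epsilon+\max_{0\le x\le\ell}x\,k(\epsilon,\sigma-\ell+x).$$
Then, as $N\to\infty$,
$$T_N^*\ge\frac{N\ell}{c_\ell}-O\big(\sqrt{N\log N}\big).$$

*Proof.* We use a logarithmic barrier to track a CAV that is both slow and far from its final position.

Let $\theta=\sigma-\ell$ and $\omega=\sigma k(0,2\sigma)$. Note that $c_\ell\ge\epsilon+\kappa\ell$. Let $L>0$ be a Lipschitz constant of $k$ on $[0,W]\times[0,\sigma]$. By Assumption 1, there is $S\ge2\sigma$ such that
$$(1+\epsilon/\omega)\,s\,k(\epsilon,s)\le\kappa\ell\qquad\text{for }s\ge S.\tag{14}$$
Let $\eta=1/N$ and $\beta=\sqrt{N/\log N}$, with $N$ large enough that $\beta\ge S$.

Consider an admissible motion with $T_N<\infty$. For $0\le i\le N$, define
$$D_i=\epsilon+\eta-w_i,\qquad G_i=\theta i-y_i+\beta\log\frac{D_0}{D_i},$$
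with $G_i=\infty$ when $D_i\le0$. We have $G_0=0$. If $G_i\le0$, then $D_i\ge D_0e^{-N\sigma/\beta}$, so each $\min\{G_i,0\}$ is Lipschitz.

Let $i$ be a minimizer with $G_i<0$. Then $i\ge1$ and $w_i<\epsilon+\eta$. Write $w=w_i$, $s=s_i$, and $k=k(w,s)$. The inequality $G_{i-1}\ge G_i$ gives
$$R:=\frac{w_i-w_{i-1}}{D_i}=\frac{D_{i-1}}{D_i}-1\le e^{(s-\theta)/\beta}-1,\tag{15}$$
which also holds when $D_{i-1}\le0$. By (3) and (4),
$$\dot G_i=w+\frac{\beta a_i}{D_i}\le w+\beta kR.\tag{16}$$

First, suppose $s\le S$. Since $e^x-1\le x+x^2$ for $|x|\le1$, (15) and (16) give
$$\dot G_i\le w+k\,(s-\theta)+\frac{KS^2}\beta.$$
We bound $w+k\,(s-\theta)$ in three ranges.

- If $s<\theta$, it is at most $\epsilon+\eta$.
- If $\theta\le s\le\sigma$, then $k\le k(\epsilon,s)+L\eta$, so it is at most $c_\ell+(1+L\sigma)\eta$.
- If $s>\sigma$, Lemma 2(b) gives $w+k\,(s-\sigma)\le\epsilon$. Then $w\le\epsilon$ and $k\le\kappa$, so it is at most $\epsilon+\kappa\ell$.

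Next, suppose $s>S$. Lemma 2(c) gives $w\le\epsilon-\omega$, so $R\le\epsilon/\omega$. If $R\le0$, then $\dot G_i\le\epsilon$. If $R>0$, then (15) gives
$$R\le(1+R)\log(1+R)\le(1+\epsilon/\omega)\,s/\beta.$$
By (14) and (16), $\dot G_i\le\epsilon+\kappa\ell$.

In every case,
$$\dot G_i\le E:=c_\ell+(1+L\sigma)\eta+KS^2/\beta .$$
At time $T_N$, every $G_i$ is nonnegative. Lemma 3 with $B=0$ therefore forces $\mu(0)+ET_N\ge0$. Since $\mu(0)\le G_N(0)=-N\ell+\beta\log(1+\epsilon N)$,
$$T_N\ge\frac{N\ell-\beta\log(1+\epsilon N)}{c_\ell+(1+L\sigma)/N+KS^2/\beta}=\frac{N\ell}{c_\ell}-O\big(\sqrt{N\log N}\big).\qquad∎$$

The bounds match when the initial gap lies in the *near wake*, by which we mean
$$s\,k(\epsilon,s)\le\sigma\kappa\qquad\text{for }0\le s\le\sigma.\tag{17}$$

**Corollary 1.** Uniform strings have the following properties.

(a) For fixed $\epsilon,\sigma$ satisfying (17),
$$T_N^*=\frac{N\sigma}{\min\{W,\ \epsilon+\kappa\sigma\}}+O\big(\sqrt{N\log N}\big).$$

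(b) For fixed $\epsilon,\sigma$ with $\epsilon+\kappa\sigma\le W$, every limit point of $N/T_N^*$ lies in $[\kappa+\epsilon/\sigma,\ \kappa+\epsilon/\ell]$. Here $\ell=\min\{\sigma,\kappa/L\}$, and $L$ is a Lipschitz constant of $k$ on $[0,W]\times[0,\sigma]$.

(c) For every fixed $\sigma>0$, $T_N^*=\Theta(N+\log(1/\epsilon))$, uniformly over $N\ge1$ and sufficiently small $\epsilon$.

*Proof.* In Theorem 3, take $\eta=1/N$ and $r=\sqrt{(\log N)/N}$. For large $N$, (10) allows $A=\min\{W-\epsilon,\kappa\sigma\}-O(r)$. Then (11) gives the upper bound in (a), whether or not (17) holds. This also gives the left endpoint in (b).

Under (17), $c_\sigma=\epsilon+\kappa\sigma$. Theorem 4 and the speed-limit bound $T_N\ge N\sigma/W$ complete (a).

If $L\ell\le\kappa$, then for $0\le x\le\ell$,
$$x\,k(\epsilon,\sigma-\ell+x)\le x\kappa+xL(\ell-x)\le\kappa\ell.$$
Thus $c_\ell=\epsilon+\kappa\ell$, and Theorem 4 completes (b).

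For (c), take $\eta=\epsilon$ and $r=k(0,\sigma)/2$. A single constant $A>0$ satisfies (10) for all small $\epsilon$, so (11) gives the upper bound. Conversely, (3) implies $\dot w_N\le Kw_N$, so $N\sigma=\int_0^{T_N}w_N\,dt\le\epsilon e^{KT_N}/K$. Together with $T_N\ge N\sigma/W$, this gives the lower bound. ∎

Corollary 1(a) has a physical interpretation. When the upper speed limit is inactive, the optimal rate is $\epsilon/\sigma+\kappa$ vehicles per unit time. The platoon behind the leader collects vehicles at rate $\epsilon/\sigma$, as under the baseline law. At the same time, the wave collects vehicles from the rear at rate $\kappa$. Theorem 1 shows that no look-ahead law can sustain any positive part of the second term over all large lengths.

## IV. Numerical Results

We evaluate our formulas for the exponential truck wake used in [12]. The numbers below come from the theorems and are not simulation results. Let
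$$F\propto v^2g,\qquad g=1-0.3\,e^{-(\delta+s)/15},$$
with lengths in meters. Both wake parameters lie in the ranges reported in [12]. We take $\delta=5$ m, $\sigma=10$ m, $v_{\min}=22$ m/s, $W=6$ m/s, $b=4$ m/s², and $a_{\max}=1$ m/s².

For this wake, $\partial_s\log k=-1/(15g)$ and $g\ge0.7$. Thus $s\,k(\epsilon,s)$ increases on $[0,10]$, and (17) holds. Table I gives the limiting formation time per vehicle.

**Table I.** Formation time per vehicle as $N\to\infty$.

| $\epsilon$ (m/s) | $\kappa$ (1/s) | Baseline law (s) | Optimum with $N$ known (s) | Ratio |
|---|---|---|---|---|
| 2 | 0.0992 | 5 | 3.34 | 1.50 |
| 1 | 0.0951 | 10 | 5.13 | 1.95 |
| 0.5 | 0.0930 | 20 | 6.99 | 2.86 |
| 0.1 | 0.0914 | 100 | 9.86 | 10.1 |

The gain also appears at finite length. For $N=50$ and $\epsilon=0.5$ m/s, the baseline law takes just over $1000$ s. The choices $\eta=0.15$ m/s, $r=0.02$ s⁻¹, and $A=0.7$ m/s satisfy (10). By (11), the wave forms the platoon in less than $557$ s, and no vehicle's drag increases at any time.

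## V. Conclusion

In this article, we bounded how far the formation time of constraint-driven platooning can be improved under Assumptions 1 and 2. On ordered strings with bounded gaps and unbounded total excess gap, the law of [2] already has the best asymptotic rate among look-ahead laws that work for every length. On uniform strings, knowing the length increases that rate, and in the near wake we found the optimum exactly.

Two questions remain open. The first is the exact rate when (17) fails, where our bounds need not coincide. The second is the behavior of the wave under disturbances, since our construction is a planned trajectory that assumes exact tracking. The wave also uses traction to accelerate, so its shorter formation time does not by itself imply lower fuel consumption.

## References

[1] M. Egerstedt, J. N. Pauli, G. Notomista, and S. Hutchinson, "Robot ecology: Constraint-based control design for long duration autonomy," *Annual Reviews in Control*, vol. 46, pp. 1–7, 2018.

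[2] L. E. Beaver and A. A. Malikopoulos, "Constraint-driven optimal control of multi-agent systems: A highway platooning case study," arXiv:2109.05988, 2021.

[3] L. E. Beaver, C. Kroninger, M. Dorothy, and A. A. Malikopoulos, "A constraint-driven approach to line flocking: The V formation as an energy-saving strategy," arXiv:2209.11664, 2022.

[4] A. M. I. Mahbub and A. A. Malikopoulos, "A platoon formation framework in a mixed traffic environment," arXiv:2103.03393, 2021.

[5] K.-Y. Liang, J. Mårtensson, and K. H. Johansson, "When is it fuel efficient for a heavy duty vehicle to catch up with a platoon?" in *IFAC Symposium on Advances in Automotive Control*, 2013.

[6] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Transactions on Automatic Control*, vol. 49, no. 10, 2004.

[7] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

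[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[9] A. Aw, A. Klar, T. Materne, and M. Rascle, "Derivation of continuum traffic flow models from microscopic follow-the-leader models," *SIAM Journal on Applied Mathematics*, vol. 63, no. 1, 2002.

[10] M. G. Crandall and P.-L. Lions, "Viscosity solutions of Hamilton–Jacobi equations," *Transactions of the American Mathematical Society*, vol. 277, no. 1, 1983.

[11] C. Esteve-Yagüe and E. Zuazua, "Reachable set for Hamilton–Jacobi equations with non-smooth Hamiltonian and scalar conservation laws," arXiv:2203.04731, 2022.

[12] A. Hammerl, R. Seshadri, T. K. Rasmussen, and O. A. Nielsen, "Safe and operationally efficient longitudinal control of autonomous truck platoons," arXiv:2511.12336, 2025.
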